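# Locally Optimal Fixed-Budget Best Arm Identification in Two-Armed Semiparametric Bandits: Continuity of the Neyman Ratio Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification (BAI) with a fixed budget and two arms whose rewards follow a general semiparametric model. For Gaussian rewards, Kato (2023) argues that unknown variances do not lower the error exponent when the gap between the arms tends to zero. We determine which unknown features of the rewards are harmless in this sense. We assume Hellinger differentiability of the gap, a known bound on the Neyman ratio, and a condition on local alternatives. We then characterize all small-gap error exponents that adaptive strategies can attain, and we attain each of them in two stages. Nuisance parameters in the recommendation rule are always harmless, however large the model is. Those in the sampling rule are not: the semiparametric Neyman bound is attainable if and only if the Neyman ratio is continuous in Hellinger distance. For symmetric noise with one unknown shape and two unknown scales, a single strategy attains the Fisher information bound at every shape. If the arms may have different shapes, even arbitrarily close to the Gaussian, no strategy dominates equal allocation, and the worst-case loss approaches a factor of two.

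## 1 Introduction

In *fixed-budget best arm identification* (BAI), an experimenter distributes $T$ draws among the arms, adaptively if desired, and then names the arm believed to be best. We treat two arms and make no parametric assumption on the rewards.

Rewards take values in a space with a countably generated $\sigma$-algebra and a $\sigma$-finite measure $\nu$. An *instance* is a pair $P=(P_1,P_2)$ of laws with $\nu$-densities $p_1,p_2$. A *model* is any set $\mathcal P$ of instances, together with a Hellinger-continuous *gap* $\Delta:\mathcal P\to\mathbb R$, such as the difference of the means. The best arm $a^\star(P)$ is arm 1 if $\Delta(P)>0$ and arm 2 if $\Delta(P)<0$. Instances with zero gap are *ties*, and they form a set $\mathcal P_0\ne\emptyset$.

The $n$th draw of arm $a$ returns $Y_{a,n}\sim P_a$, and all these variables are independent. For each budget $T$, a *strategy* $\pi$ specifies a sampling rule and a recommendation $\widehat a_T$. Both may depend on past observations and on independent randomization. Let $N_a$ be the number of draws of arm $a$. The error exponent at $P\notin\mathcal P_0$ is
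$$
E_\pi(P)=\liminf_{T\to\infty}-\frac1T\log\mathbb P_P\big(\widehat a_T\ne a^\star(P)\big).
$$

**Background.** For Gaussian arms with known standard deviations $\sigma_1,\sigma_2$, the optimal exponent is $\Delta^2/\{2(\sigma_1+\sigma_2)^2\}$. It is attained by giving arm 1 the *Neyman ratio* $\sigma_1/(\sigma_1+\sigma_2)$ of the budget (Glynn and Juneja, 2004; Kaufmann et al., 2016).

Kato (2023) estimates this ratio during the experiment and recommends with the augmented inverse probability weighting (AIPW) estimator. His Theorem 4.1 states that the same exponent is reached up to $o(\Delta^2)$. The explanation offered is general: the estimator is semiparametrically efficient, and nuisance estimation errors are negligible when the gap is small. Non-Gaussian rewards are left as a remaining problem.

This suggests a principle, namely that semiparametric efficiency bounds are the attainable error exponents of the small-gap regime. The principle needs proof, because an exponent is decided by rare samples, on which a consistent nuisance estimator may be far from the truth.

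**Our approach and contribution.** We find the exact scope of this principle. Let $\sigma_a$ now be the standard deviation of the efficient influence function of arm $a$.

1. We characterize all attainable small-gap exponents (Theorem 4.2). Every strategy is matched, at all ties at once, by a two-stage strategy whose recommendation rule depends only on the model.
2. A locally optimal strategy exists if and only if the Neyman ratio is continuous on the ties. Consistent estimability of the ratio is not enough. No continuity is required of the influence functions themselves.
3. The recommendation rule also gives a locally Bahadur-efficient estimator of any Hellinger-differentiable functional on a dominated model (Corollary 7.4).

Both outcomes of the criterion occur in standard models, as Section 7 shows.

| Rewards | Is the efficiency bound attainable? |
|---|---|
| Arbitrary densities, known bound on a moment of order above two | Yes |
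| Exponential tails, known bounds on the variances only | No |
| Symmetric noise, one unknown shape, two unknown scales | Yes |
| Symmetric noise, two unknown shapes | No, and equal allocation is minimax |

The main construction extends the gap from the model to all pairs of densities, so that its derivative at every tie is the efficient one. The extension uses the distance between the data and the model to choose its own scale. It therefore needs no knowledge of the size of the gap.

**Organization.** Section 2 states the lower bound, Section 3 defines the strategy, and Section 4 gives the main results. Sections 5 and 6 contain the proofs. Section 7 treats specific models, and Section 8 reviews related work.

**Notation.** Let $\mathbb H=L^2(\nu)\times L^2(\nu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\sqrt P=(\sqrt{p_1},\sqrt{p_2})$ and $h(P,Q)=\|\sqrt P-\sqrt Q\|$. Convergence of instances always refers to $h$. The Kullback–Leibler divergence satisfies $\mathrm{KL}(q,p)\ge\|\sqrt q-\sqrt p\|_2^2$.

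## 2 Lower Bound of Probability of Misidentification

A *small-gap sequence* at a tie $P$ is a sequence $P^j\to P$ in $\mathcal P\setminus\mathcal P_0$ with $h(P^j,P)=O(|\Delta(P^j)|)$. For example, one may fix two Gaussian variances and one mean, and let the other mean approach it. The *local exponent* of $\pi$ is
$$
L_\pi(P)=\inf\ \liminf_{j\to\infty}\frac{E_\pi(P^j)}{\Delta(P^j)^2},
$$
where the infimum is over small-gap sequences at $P$.

**Assumption 1 (Efficient influence functions).** For each tie $P$ there are $P_a$-centered functions $\phi_a$ with variances $\sigma_a^2=\sigma_a^2(P)\in(0,\infty)$ such that $G=(\phi_1\sqrt{p_1},\phi_2\sqrt{p_2})$ satisfies:

(a) $\Delta(Q)=2\langle G,\sqrt Q-\sqrt P\rangle+o(h(Q,P))$ as $Q\to P$ in $\mathcal P$;

(b) $\inf_{Q\in\mathcal P}\|\sqrt P+tG-\sqrt Q\|=o(t)$ as $t\downarrow0$.

Part (a) is Fréchet differentiability in Hellinger distance, with no uniformity in $P$. Part (b) says that $G$ is tangent to the model, which makes it the efficient gradient. The vectors satisfying (b) form a closed cone, so it suffices to approximate $G$ by derivatives of paths in the model.

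Define the Neyman ratio $w^*(P)=\sigma_1/(\sigma_1+\sigma_2)$ and, for $v\in[0,1]$,
$$
V(P,v)=\frac{\sigma_1^2}{v}+\frac{\sigma_2^2}{1-v}
=(\sigma_1+\sigma_2)^2\left\{1+\frac{(v-w^*(P))^2}{v(1-v)}\right\}.\tag{1}
$$
This function is infinite at the endpoints, strictly convex between them, and minimized at $w^*(P)$. The *Neyman bound* is
$$
L^*(P)=\frac1{2(\sigma_1+\sigma_2)^2}.
$$
We call $\pi$ *locally optimal* if $L_\pi(P)\ge L^*(P)$ at every tie.

**Assumption 2 (Bounded ratio).** For a known $c\in(0,1/2)$, we have $w^*(P)\in[c,1-c]$ at every tie.

This plays the role of the known variance bounds in Kato (2023). It implies that clipping $v$ to $[c,1-c]$ never increases $V(P,v)$.

The last assumption is used only for the lower bound. We say that ties $Q^j\to P$ *imitate* the tie $P$ if the following holds. For every $\alpha\in\mathbb R^2$ and $\eta>0$, all sufficiently small $t>0$, and all $j$ sufficiently large given $t$, some $P'\in\mathcal P$ satisfies
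$$
|\Delta(P')-t(\alpha_1\sigma_1+\alpha_2\sigma_2)|\le\eta t,
\qquad
\mathrm{KL}(Q^j_a,P'_a)\le\frac{(\alpha_a^2+\eta)t^2}{2}\quad(a=1,2).\tag{2}
$$
Here $\sigma_a=\sigma_a(P)$.

**Assumption 3 (Local alternatives).** Every sequence of ties converging to a tie $P$, including the constant sequence, imitates $P$.

Pairs of densities with the behavior in (2) always exist. Take bounded $P_a$-centered functions $g_a$ close to $\phi_a/\sigma_a$ in $L^2(P_a)$, and form the tilts
$$
p_a'=\Big\{1+t\alpha_a\Big(g_a-\int g_a\,dQ_a^j\Big)\Big\}q_a^j.\tag{3}
$$
For large $j$ we have $h(P',P)=O(t)$. As $j\to\infty$,
$$
\mathrm{KL}(Q_a^j,P_a')\to\frac{t^2\alpha_a^2}{2}\int g_a^2\,dP_a+O(t^3),
\qquad
2\langle G,\sqrt{P'}-\sqrt P\rangle\to t\sum_a\alpha_a\int\phi_ag_a\,dP_a+O(t^2).
$$
Thus (2) holds whenever these tilts lie in $\mathcal P$. Assumption 3 asks that the model contain some alternatives that are equally good.

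For an arbitrary map $w:\mathcal P_0\to[c,1-c]$, put
$$
L^w(P)=\liminf_{Q\to P,\ Q\in\mathcal P_0}\frac1{2V(P,w(Q))},
$$
where $Q=P$ is allowed. The variances in this formula belong to $P$, while the allocation belongs to the nearby tie $Q$.

**Theorem 2.1 (Lower bound).** *For every strategy $\pi$ there is a map $\omega:\mathcal P_0\to[0,1]$ such that*
$$
L_\pi(P)\le\liminf_{j\to\infty}\frac1{2V(P,\omega(Q^j))}\quad\text{whenever }(Q^j)\text{ imitates }P.\tag{4}
$$
*This holds for any positive numbers $\sigma_a(P)$, without Assumptions 1–3. Under those assumptions, there is a map $w:\mathcal P_0\to[c,1-c]$ with $L_\pi\le L^w\le L^*$ on $\mathcal P_0$.*

## 3 The PA-OS Strategy

The strategy combines a sampling rule based on a pilot allocation (PA) with a recommendation rule based on a one-step (OS) estimator.

Both rules use histograms. Replace $\nu$ by an equivalent probability measure, which acts isometrically on root densities. Fix nested finite partitions $\Pi_T$ that generate the $\sigma$-algebra and have at most $\sqrt T$ cells. Null cells are almost surely never hit and are ignored. Let $\widehat p_{a,n}$ be the histogram density of $Y_{a,1},\dots,Y_{a,n}$ on $\Pi_T$.

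### 3.1 Target Allocation Ratio

The parameter of the strategy is an arbitrary map $w:\mathcal P_0\to[c,1-c]$. The natural choice is $w^*$, but other choices are useful when $w^*$ is discontinuous. For each $T$ there are only finitely many histograms, so none of the choices below raises a question of measurability.

### 3.2 Sampling Rule with Pilot Allocation (PA)

Let $T\ge1/c$. Draw each arm $n_0=\lfloor cT\rfloor$ times, and put $\widetilde x=(\sqrt{\widehat p_{1,n_0}},\sqrt{\widehat p_{2,n_0}})$. Choose a tie $\widetilde P$ that minimizes $\|\widetilde x-\sqrt{\widetilde P}\|$ to within $1/T$. Then continue sampling until
$$
N_1=\lfloor w(\widetilde P)T\rfloor,\qquad N_2=T-N_1.\tag{5}
$$
Both numbers are at least $n_0$, so the pilot draws count toward them.

### 3.3 Recommendation Rule with the One-Step (OS) Estimator

Let $M=\{\sqrt P:P\in\mathcal P\}$ and $\psi(\sqrt P)=\Delta(P)$. We define $F:\mathbb H\to\mathbb R$ as follows. Given $x$, let $r=\operatorname{dist}(x,M)$.

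If $r=0$, let $F(x)=\liminf_{y\to x,\,y\in M}\psi(y)$, with $y=x$ allowed. Replace an infinite value by zero.

If $r>0$, choose $m\in M$ with $\|x-m\|\le2r$, and set $R=\sqrt r$. For $v\in\mathbb H$, define
$$
\beta(v)=\frac1R\sup_{y\in M,\ \|y-m\|\le R}\big|\psi(y)-\psi(m)-\langle v,y-m\rangle\big|,
\qquad J(v)=\|v\|+4\beta(v).
$$
Choose $\widehat g$ with $J(\widehat g)\le\inf J+r$, taking $\widehat g=0$ if $J\equiv\infty$. Put
$$
F(x)=\psi(m)+\langle\widehat g,x-m\rangle.\tag{6}
$$

Like the AIPW estimator, (6) is a plug-in value plus a linear correction. Its slope is a short vector that reproduces the gap on the part of the model near $m$. The correction matters only when $r$ is comparable to the deviation of the data from the truth. In that case the window $\sqrt r$ is much wider than the deviation, which allows the slope to be recovered.

> **Algorithm 1 (PA-OS strategy).** Parameters: the model, $c$, and $w$.
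> 1. Draw each arm $n_0$ times and find $\widetilde P$.
> 2. Complete the sample sizes (5).
> 3. Form $\widehat x=(\sqrt{\widehat p_{1,N_1}},\sqrt{\widehat p_{2,N_2}})$.
> 4. Recommend arm 1 if $F(\widehat x)\ge0$, and arm 2 otherwise.

## 4 Misidentification Probability and Asymptotic Optimality

**Theorem 4.1 (Upper bound of the PA-OS strategy).** *Under Assumption 1, for every map $w:\mathcal P_0\to[c,1-c]$, the PA-OS strategy has a positive error exponent at every $P\in\mathcal P\setminus\mathcal P_0$. At every tie, its local exponent is at least $L^w$.*

Theorems 2.1 and 4.1 match, which gives the main result.

**Theorem 4.2 (Attainable exponents and local optimality).** *Suppose that Assumptions 1–3 hold.*

*(a) A function $L$ on $\mathcal P_0$ satisfies $L\le L_\pi$ for some strategy $\pi$ if and only if $L\le L^w$ for some map $w:\mathcal P_0\to[c,1-c]$. In that case $\pi$ can be taken to be a PA-OS strategy.*

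*(b) No strategy exceeds $L^*$ at any tie. A locally optimal strategy exists if and only if $w^*$ is continuous on $\mathcal P_0$.*

*The "if" parts do not require Assumption 3.*

*Proof.* Part (a) and the first sentence of (b) follow from Theorems 2.1 and 4.1. By (1), $L^w(P)=L^*(P)$ holds exactly when $w(Q)\to w^*(P)$ as $Q\to P$, with $Q=P$ allowed. This holds at every tie exactly when $w=w^*$ and $w^*$ is continuous. ∎

When $w^*$ oscillates everywhere, adaptive sampling cannot dominate equal allocation. Write $L^{1/2}$ for $L^w$ with $w\equiv1/2$.

**Corollary 4.3.** *Suppose that Assumptions 1–3 hold, and that both $\{w^*=c\}$ and $\{w^*=1-c\}$ are dense in $\mathcal P_0$. A strategy that exceeds $L^{1/2}$ at one tie falls below $L^{1/2}$ at another. Moreover,*
$$
\max_\pi\ \inf_{P\in\mathcal P_0}\frac{L_\pi(P)}{L^*(P)}=\frac1{2\{c^2+(1-c)^2\}}.\tag{7}
$$
*The maximum is attained by equal allocation with the OS estimator, and it tends to $1/2$ as $c\to0$.*

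*Proof.* Take $w$ with $L_\pi\le L^w$, and suppose that $L_\pi(P)>L^{1/2}(P)$. Then $w^*(P)\ne1/2$; by symmetry, say $w^*(P)>1/2$. All ties $Q$ near $P$ have $V(P,w(Q))<V(P,1/2)$, and hence $w(Q)>1/2$. Choose such a $Q$ with $w^*(Q)=c$. Then
$$
L_\pi(Q)\le\frac1{2V(Q,w(Q))}<L^{1/2}(Q).
$$

Next, $L^{1/2}/L^*=1/[2\{(w^*)^2+(1-w^*)^2\}]$. Its minimum is the right side of (7), reached when $w^*\in\{c,1-c\}$. Theorem 4.1 therefore gives "$\ge$" in (7).

For "$\le$", take $P$ with $w^*(P)=1-c$. Either $L_\pi(P)\le L^{1/2}(P)$, or the first paragraph gives a tie $Q$ with $w^*(Q)=c$ and $L_\pi(Q)<L^{1/2}(Q)$. ∎

## 5 Proof of Theorem 4.1

### Step 1: The One-Step Estimator Has the Efficient Derivative

The following lemma holds for any nonempty subset $M$ of a Hilbert space and any continuous $\psi:M\to\mathbb R$.

**Lemma 5.1.** *The map $F$ equals $\psi$ on $M$ and is continuous at every point of $M$. Suppose that $z\in M$ and $g\ne0$ satisfy*
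$$
\psi(y)=\psi(z)+\langle g,y-z\rangle+o(\|y-z\|)\quad(y\to z,\ y\in M),
$$
*and $\operatorname{dist}(z+tg,M)=o(t)$ as $t\downarrow0$. Then, as $x\to z$ in the whole space,*
$$
F(x)=\psi(z)+\langle g,x-z\rangle+o(\|x-z\|).
$$

*Proof.* Continuity of $\psi$ gives $F=\psi$ on $M$. Fix $z\in M$, and let $\varepsilon=\|x-z\|\to0$. If $r=0$, then $F(x)$ is a limit of values $\psi(y)$ with $y\to x$ in $M$. Both claims then pass from $\psi$ to $F$.

So assume that $r>0$. We have $r\le\varepsilon$ and $\|m-z\|\le3\varepsilon$. Let $D$ be the oscillation of $\psi$ on the part of $M$ within distance $3\varepsilon+R$ of $z$. Since $\|\widehat g\|\le J(0)+r\le4D/R+r$,
$$
|\langle\widehat g,x-m\rangle|\le8RD+2r^2.\tag{8}
$$
This tends to zero, which proves continuity.

Under the differentiability hypothesis, $D=O(\varepsilon+R)$, and
$$
F(x)-\psi(z)-\langle g,x-z\rangle=\langle\widehat g-g,x-m\rangle+o(\varepsilon).\tag{9}
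$$
We show that the inner product on the right is $o(\varepsilon)$ along every sequence $x\to z$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $r/\varepsilon\to0$.* By (8) and $\|x-m\|\le2r$, the inner product is $O(R\varepsilon+r)=o(\varepsilon)$.

*Case 2: $r/\varepsilon$ is bounded away from zero.* Now $\varepsilon=O(R^2)=o(R)$. All points in the definition of $\beta$ eventually lie within $2R$ of $z$, so $\beta(g)=o(1)$. Hence
$$
\|\widehat g\|+4\beta(\widehat g)\le\|g\|+o(1),
$$
and $\widehat g$ is bounded. Put $u=g/\|g\|$ and $d=\|g\|-\langle\widehat g,u\rangle$. Tangency gives $y\in M$ with
$$
y-m=\tfrac R2u+o(R),\qquad\psi(y)-\psi(m)=\tfrac R2\|g\|+o(R).
$$
This $y$ is eventually admissible in the supremum, so $\beta(\widehat g)\ge|d|/2-o(1)$. Therefore
$$
\|g\|+|d|\le\|\widehat g\|+2|d|\le\|g\|+o(1),
$$
where the first inequality uses $\|\widehat g\|\ge\langle\widehat g,u\rangle$. It follows that $d\to0$ and $\|\widehat g\|\to\|g\|$. Thus
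$$
\|\widehat g-g\|^2=\|\widehat g\|^2-2\|g\|\langle\widehat g,u\rangle+\|g\|^2\to0.
$$
Since $\|x-m\|\le2\varepsilon$, the inner product in (9) is $o(\varepsilon)$. ∎

By Assumption 1, the lemma applies at each tie $P$ with $g=2G$:
$$
F(x)=2\langle G,x-\sqrt P\rangle+o(\|x-\sqrt P\|).\tag{10}
$$

### Step 2: Large Deviations of the Histograms

Let the data come from $P'$, and let $\bar p_a$ be the average of $p_a'$ over the cells of $\Pi_T$. By martingale convergence, $\bar p_a\to p_a'$ in $L^1$ as $T\to\infty$, and hence in Hellinger distance.

**Lemma 5.2.** *For fixed $P'$ and $\delta,\lambda>0$,*
$$
\mathbb P_{P'}\Big(\max_a\max_{n_0\le n\le T}\big\|\sqrt{\widehat p_{a,n}}-\sqrt{p'_a}\big\|_2>\delta\Big)\le e^{-c\delta^2T+o(T)},\tag{11}
$$
$$
\mathbb P_{P'}\Big(\sum_aN_a\,\mathrm{KL}(\widehat p_{a,N_a},\bar p_a)\ge\lambda T\Big)\le e^{-\lambda T+o(T)}.\tag{12}
$$

*Proof.* We use the method of types (Cover and Thomas, 2006, Section 11.1). For fixed $n\le T$, the histogram $\widehat p_{a,n}$ has at most $(T+1)^{\sqrt T}=e^{o(T)}$ values. Each value $q$ has probability at most $e^{-n\mathrm{KL}(q,\bar p_a)}$.

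A value at distance more than $\delta$ from $p'_a$ has $\mathrm{KL}(q,\bar p_a)\ge(\delta-o(1))^2$. A union bound over $a$, $n$ and $q$ gives (11).

For (12), take a union bound over deterministic pairs $n_1+n_2=T$ and over the values of the two histograms. For each such pair, the histograms are independent. ∎

If $P'\in\mathcal P$ is not a tie, then $F$ has the correct sign near $\sqrt{P'}$ by Lemma 5.1. So (11) proves the first claim of Theorem 4.1.

### Step 3: A Sharp Local Comparison of Divergences

The inequality $\mathrm{KL}(q,q')\ge\|\sqrt q-\sqrt{q'}\|_2^2$ loses a factor of two for smooth perturbations. In a fixed direction, the factor can be recovered.

**Lemma 5.3.** *Fix a tie $P$ and $\eta>0$. For all densities $q,q'$ sufficiently close to $p_a$ in Hellinger distance,*
$$
2\Big|\int G_a(\sqrt q-\sqrt{q'})\,d\nu\Big|\le(1+\eta)\,\sigma_a\sqrt{2\,\mathrm{KL}(q,q')}.
$$

*Proof.* Assume that the divergence is finite. Put $\zeta=q/q'$, with $\zeta=1$ where $q'=0$. Define
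$$
\rho(\zeta)=\frac{2(\sqrt\zeta-1)^2}{\zeta\log\zeta-\zeta+1},\qquad\rho(1)=1.
$$
This function is positive and continuous on $[0,\infty)$. It is at most 2, because $\log\sqrt\zeta\ge1-1/\sqrt\zeta$. We have $\mathrm{KL}(q,q')=2\int(\sqrt q-\sqrt{q'})^2/\rho(\zeta)\,d\nu$. The Cauchy–Schwarz inequality gives
$$
4\Big(\int G_a(\sqrt q-\sqrt{q'})\,d\nu\Big)^2\le2\,\mathrm{KL}(q,q')\int G_a^2\,\rho(\zeta)\,d\nu.
$$
As $q,q'\to p_a$, we have $\zeta\to1$ in $\nu$-measure on $\{p_a>0\}$, and $G_a$ vanishes elsewhere. By dominated convergence, the last integral tends to $\sigma_a^2$. ∎

### Step 4: The Divergence Needed for a Misidentification

Fix a tie $P$ and a small-gap sequence $P^j$ at $P$. Write $\Delta_j=\Delta(P^j)$ and $\ell=L^w(P)\in(0,\infty)$. Choose $B$ with $cB^2\ge\ell$.

Let the data come from $P'=P^j$. Let $\mathcal E$ be the complement of the event in (11) with $\delta=B|\Delta_j|$. Then
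$$
\mathbb P_{P^j}(\mathcal E^c)\le e^{-\ell\Delta_j^2T+o(T)}.\tag{13}
$$
On $\mathcal E$, the points $\sqrt{P^j}$, $\widetilde x$ and $\widehat x$ lie within $C|\Delta_j|$ of $\sqrt P$, where $C$ does not depend on $j$ or $T$.

Fix $\eta\in(0,1)$. Take $j$ large, and then $T$ large given $j$. On $\mathcal E$ we have $h(\widetilde P,P)\le2C|\Delta_j|+1/T$. The definition of $L^w$ and (5) give
$$
\frac{\sigma_1^2}{N_1}+\frac{\sigma_2^2}{N_2}\le\frac{1+\eta}{2\ell T}.\tag{14}
$$

A misidentification implies $|F(\widehat x)-F(\sqrt{P^j})|\ge|\Delta_j|$. On $\mathcal E$, applying (10) to both points gives
$$
2|\langle G,\widehat x-\sqrt{P^j}\rangle|\ge(1-\eta/2)|\Delta_j|.
$$
Replacing $p_a^j$ by its cell average $\bar p_a$ changes the left side by $o(1)$ as $T\to\infty$. Put $K_a=\mathrm{KL}(\widehat p_{a,N_a},\bar p_a)$. Lemma 5.3 and the Cauchy–Schwarz inequality now yield
$$
(1-\eta)|\Delta_j|\le(1+\eta)\sum_a\sigma_a\sqrt{2K_a}
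\le(1+\eta)\Big(\sum_a\frac{\sigma_a^2}{N_a}\Big)^{1/2}\Big(2\sum_aN_aK_a\Big)^{1/2}.
$$
By (14), a misidentification on $\mathcal E$ therefore forces
$$
\sum_aN_aK_a\ge\frac{(1-\eta)^2}{(1+\eta)^3}\,\ell\Delta_j^2T.\tag{15}
$$

### Step 5: Final Step of the Proof

Combining (12), (13) and (15), we obtain for all large $j$
$$
\frac{E_\pi(P^j)}{\Delta_j^2}\ge\frac{(1-\eta)^2}{(1+\eta)^3}\,\ell.
$$
Let $j\to\infty$ and then $\eta\to0$. The small-gap sequence was arbitrary, so $L_\pi(P)\ge L^w(P)$. ∎

## 6 Proof of Theorem 2.1

### Step 1: The Behavior of a Strategy at a Tie

Fix a tie $Q$. Under $Q$, the laws of $(N_1/T,\widehat a_T)$ on the compact space $[0,1]\times\{1,2\}$ have a weak limit point. Let $(\omega(Q),b(Q))$ belong to the support of one such limit point. Write $\omega_1(Q)=\omega(Q)$ and $\omega_2(Q)=1-\omega(Q)$.

**Lemma 6.1.** *If $a^\star(P')\ne b(Q)$ and $K_a=\mathrm{KL}(Q_a,P_a')<\infty$ for both arms, then*
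$$
E_\pi(P')\le\sum_a\omega_a(Q)K_a.
$$

*Proof.* Let $S_{a,n}=\sum_{i\le n}\log(q_a/p_a')(Y_{a,i})$. Under $Q$, the strong law gives $\max_{n\le T}|S_{a,n}-nK_a|/T\to0$ almost surely. The log likelihood ratio of the experiment is $\Lambda_T=S_{1,N_1}+S_{2,N_2}$. For $\eta>0$, put
$$
A_T=\Big\{\widehat a_T=b(Q),\ \ \Lambda_T\le T\Big(\sum_a\omega_a(Q)K_a+\eta\Big)\Big\}.
$$
By the choice of $(\omega(Q),b(Q))$ and the portmanteau theorem, $\limsup_T\mathbb P_Q(A_T)>0$. A change of measure gives
$$
\mathbb P_{P'}(\widehat a_T=b(Q))\ge\mathbb E_Q[e^{-\Lambda_T}\mathbf 1_{A_T}]\ge\mathbb P_Q(A_T)\,e^{-T(\sum_a\omega_a(Q)K_a+\eta)}.
$$
Take logarithms along a subsequence on which $\mathbb P_Q(A_T)$ is bounded away from zero, and let $\eta\to0$. ∎

### Step 2: Construction of a Small-Gap Sequence

Let $(Q^j)$ imitate $P$. Pass to a subsequence that realizes the lower limit in (4) and has $\omega_a(Q^j)\to v_a$. The function $1/V(P,\cdot)$ is continuous on $[0,1]$, and
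$$
\frac1{V(P,v_1)}=\min\{v_1\alpha_1^2+v_2\alpha_2^2:\ \alpha_1\sigma_1+\alpha_2\sigma_2=1\}.
$$
Let $\alpha$ be a minimizer. Choose $\eta_k\to0$, then $t_k\to0$, and then $j_k\to\infty$, so that (2) is available for both $\alpha$ and $-\alpha$, and $h(Q^{j_k},P)\le t_k$.

The two resulting instances have gaps $\pm t_k(1+o(1))$. Let $P^k$ be the one whose best arm is not $b(Q^{j_k})$. The divergence bounds in (2) give $h(P^k,P)=O(t_k)$, so $(P^k)$ is a small-gap sequence at $P$. By Lemma 6.1,
$$
\frac{E_\pi(P^k)}{\Delta(P^k)^2}\le\frac{1+o(1)}2\sum_a\omega_a(Q^{j_k})(\alpha_a^2+\eta_k)\to\frac1{2V(P,v_1)}.
$$
This proves (4).

Under Assumptions 1–3, let $w$ be $\omega$ clipped to $[c,1-c]$. Clipping does not increase $V(P,\cdot)$. Applying (4) to a sequence that realizes the lower limit defining $L^w(P)$ gives $L_\pi(P)\le L^w(P)$. Finally, $L^w\le L^*$ by (1). ∎

## 7 Discussion

In Sections 7.1 and 7.2, rewards are real and densities are taken with respect to Lebesgue measure.

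### 7.1 Non-Gaussian Rewards with Unknown Variances

Let $\Delta$ be the difference of the means, and let $\sigma_a$ be the ordinary standard deviations.

**Proposition 7.1.** *(a) Fix $k>2$ and $B>0$. In the model of all instances with $\int|y|^k\,dP_a<B$ and $c<\sigma_1/(\sigma_1+\sigma_2)<1-c$, the PA-OS strategy with $w=w^*$ is locally optimal. No strategy exceeds $L^*$ at any tie.*

*(b) Fix $0<v_-<v_+<\infty$. In the model of all instances whose variances lie in $(v_-,v_+)$ and whose moment generating functions are finite near zero, no strategy is locally optimal.*

*Proof.* At a tie with mean $\mu$, put $\phi_1(y)=y-\mu$ and $\phi_2(y)=\mu-y$. In both models, the tilts (3) with $Q^j=P$ stay in the model for small $t$. Their gap is exactly $t\sum_a\alpha_a\int\phi_ag_a\,dP_a$. Thus constant sequences imitate, and (4) gives
$$
L_\pi(P)\le\frac1{2V(P,\omega(P))}\le L^*(P).\tag{16}
$$

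(a) Let $p$ have mean $\mu$, and put $e=\sqrt q-\sqrt p$. The mean of $q$ is
$$
\mu+2\int(y-\mu)\sqrt p\,e+\int(y-\mu)e^2.
$$
Since $e^2\le p+q$, Hölder's inequality bounds the last term by $O(\|e\|_2^{2-2/k})=o(\|e\|_2)$. This gives continuity of $\Delta$ and Assumption 1(a). The tilts give Assumption 1(b). The variances are continuous by uniform integrability, so Theorem 4.1 gives $L_\pi\ge L^{w^*}=L^*$.

(b) Let both arms of $P$ have the centered Laplace density $p$ with variance $v\in(v_-,v_+)$. Take $0<\gamma<v_+-v$. For large $j$, define the tie $Q^j$ by $q_2^j=p$ and
$$
q_1^j=\Big(1-\frac\gamma{j^2}\Big)p+\frac\gamma{2j^2}\{p(\cdot-j)+p(\cdot+j)\}.
$$
The first arm has variance $v+\gamma$, so $w^*(Q^j)$ is a constant greater than $1/2=w^*(P)$.

Since $\log p$ is Lipschitz, convexity gives $\mathrm{KL}(q_1^j,p)=O(1/j)$. If $\log(p'/p)$ is bounded, then
$$
\mathrm{KL}(q_1^j,p')=\mathrm{KL}(q_1^j,p)+\int q_1^j\log(p/p')\to\mathrm{KL}(p,p').
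$$
The tilts of $P$ therefore show that $(Q^j)$ imitates $P$. By (16), local optimality forces $\omega(Q^j)=w^*(Q^j)$. Then (4) gives $L_\pi(P)<L^*(P)$, a contradiction. ∎

In (b), the sample variances are strongly consistent. Almost sure convergence of the estimated ratio therefore cannot by itself justify local optimality. The argument of Kato (2023) rests on such convergence, and its Lemma 5.4 treats the time after which the estimates are accurate as non-random. We do not use that argument.

### 7.2 Unknown Noise Distributions

Let $\mathcal D$ be the set of even densities $f$ with finite Fisher information $I(f)=4\|(\sqrt f)'\|_2^2$, where the derivative is weak. Suppose that $p_a=f_a(\cdot-\mu_a)$ with $f_a\in\mathcal D$, and put
$$
\Delta=\mu_1-\mu_2,\qquad\sigma_a=I(f_a)^{-1/2}.
$$
No moment is assumed; the center $\mu_a$ is the mean whenever the mean exists. Let $\mathcal S$ be the model of all such instances with $\sigma_1/(\sigma_1+\sigma_2)\in[c,1-c]$.

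**Lemma 7.2.** *The centers are continuous on $\mathcal S$. Every submodel that is closed under separate translations of the arms satisfies Assumption 1 with these $\sigma_a$.*

*Proof.* Consider one arm, with center zero and root density $s$. Let $s+e$ be a root density symmetric about $d$. The reflection $U_dv(y)=v(2d-y)$ is a self-adjoint isometry of $L^2$, and it fixes $s+e$. Hence
$$
s(\cdot-2d)-s=e-U_de.\tag{17}
$$
The norm of the left side is continuous in $d$ and positive for $d\ne0$. It tends to $\sqrt2$ at infinity and is asymptotic to $2|d|\|s'\|_2$ at zero. The right side has norm at most $2\|e\|_2$, so $d=O(\|e\|_2)$ as $e\to0$.

Take the inner product of (17) with $s'$. Since $U_ds'\to-s'$ in $L^2$, we get
$$
-2d\|s'\|_2^2+o(d)=\int(s'-U_ds')e=2\int s'e+o(\|e\|_2).
$$
Thus the center has the expansion in Assumption 1(a), with gradient $-s'/(2\|s'\|_2^2)$ of norm $I(s^2)^{-1/2}$. This gradient is orthogonal to $s$ and vanishes almost everywhere on $\{s=0\}$. Translations move $s$ in the directions $\pm s'$, which gives Assumption 1(b). ∎

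**Theorem 7.3.** *(a) (One unknown shape.) Suppose that arm $a$ has the law of $\mu_a+\tau_a\xi$. Here $\xi$ has an unknown density $f\in\mathcal D$, and the unknown scales satisfy $\tau_1/(\tau_1+\tau_2)\in[c,1-c]$. A single strategy satisfies*
$$
E_\pi\ge\frac{I(f)\,\Delta^2}{2(\tau_1+\tau_2)^2}-o(\Delta^2)
$$
*along every small-gap sequence at every tie, with $f,\tau_1,\tau_2$ those of the tie. No strategy has a larger local exponent at any tie.*

*(b) (Two unknown shapes.) The conclusions of Corollary 4.3 hold in $\mathcal S$. For every $\gamma>0$, they also hold in the submodel where $\log(f_a/\varphi)$ has supremum norm less than $\gamma$ and three bounded derivatives, $\varphi$ being the standard normal density. In this submodel they hold even if $L_\pi$ counts only sequences that keep $f_1,f_2$ fixed.*

*(c) In the submodel of $\mathcal S$ with finite standard deviations $\mathrm{sd}_a$, some strategy has $L_\pi\ge1/\{2(\mathrm{sd}_1+\mathrm{sd}_2)^2\}$ at every tie. The inequality is strict unless both arms are Gaussian.*

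If $f$ has unit variance, then $I(f)\ge1$, with equality only for the Gaussian density. Part (a) thus recovers the exponent of Kato (2023) without knowing that the noise is Gaussian. For every other such noise, it multiplies that exponent by $I(f)>1$.

*Proof.* We use two constructions.

*Moving a center.* Let $q$ be a translate of a density in $\mathcal D$. Put $q'=q(\cdot-2d)$ and $q^{(d)}=(q+q')/2$. Then $q^{(d)}$ has finite Fisher information and is symmetric, with its center moved by $d$. By reflection, $\mathrm{KL}(q,q^{(d)})=\mathrm{KL}(q',q^{(d)})$. For $|u|\le1$,
$$
\tfrac12\{(1+u)\log(1+u)+(1-u)\log(1-u)\}\le1-\sqrt{1-u^2}.
$$
Indeed, both sides are even and vanish at zero, and their derivatives satisfy $\operatorname{artanh}u\le u/\sqrt{1-u^2}$ on $[0,1)$. Put $u=(q-q')/(q+q')$ and integrate against $q^{(d)}$. This gives
$$
\mathrm{KL}(q,q^{(d)})\le\tfrac12\|\sqrt q-\sqrt q(\cdot-2d)\|_2^2\le\tfrac12d^2I(q).\tag{18}
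$$

*Raising the information.* For $f\in\mathcal D$, $\epsilon>0$ and real $k\ge0$, let $f_k(y)\propto f(y)\exp(\frac\epsilon2\cos ky)$. Then $f_k\in\mathcal D$ and $|\log(f_k/f)|\le\epsilon$. The information $I(f_k)$ is continuous in $k$ and equals $I(f)$ at $k=0$. It tends to infinity, because the score gains the term $-\frac{\epsilon k}2\sin ky$ and $\int f\sin^2ky\,dy\to1/2$. So every value above $I(f)$ is reached by an arbitrarily small multiplicative change of $f$.

(a) Suppose that ties $Q^j$ converge to a tie $P$. By Lemma 7.2, their centered densities converge. The ratios $\tau_2^j/\tau_1^j$ lie in a compact subset of $(0,\infty)$. Any limit point is a dilation factor taking the noise of $P_1$ to that of $P_2$, and this factor is unique. Hence $w^*=\tau_1/(\tau_1+\tau_2)$ is continuous, and Theorem 4.1 applies.

For optimality, move the centers of $P$ by $(d_1,d_2)=\pm t(\sigma_1,-\sigma_2)$, using the first construction. Since $\sigma_a=\tau_a/\sqrt{I(f)}$, the new arms again share one shape, with the same scale ratio. Their gap is $\pm t(\sigma_1+\sigma_2)$, and both divergences are at most $t^2/2$ by (18). Lemma 6.1, applied with the appropriate sign, gives $L_\pi(P)\le L^*(P)$.

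(b) By raising the information of one arm, we can approximate any tie by ties with any prescribed value of $w^*$ in $[c,1-c]$. This also works inside the near-Gaussian submodel. It remains to verify Assumption 3. Let $Q^j\to P$ be ties, and put $d_1=t\alpha_1\sigma_1$ and $d_2=-t\alpha_2\sigma_2$.

In $\mathcal S$, take $p_a'=(q_a^j)^{(d_a)}$, which has exactly the required gap. The middle term of (18) is Hellinger-continuous in $q$, so
$$
\limsup_j\mathrm{KL}(q_a^j,p_a')\le\tfrac12d_a^2I(f_a)=\tfrac12\alpha_a^2t^2.
$$
To place $P'$ in $\mathcal S$, raise the smaller of its two informations until they are equal. This preserves the gap and adds at most $\epsilon$ to a divergence. Taking $\epsilon=\eta t^2/4$ proves (2).

In the near-Gaussian submodel, take $p_a'=p_a(\cdot-d_a)$. Taylor expansion gives $\mathrm{KL}(p_a,p_a')=\alpha_a^2t^2/2+O(t^3)$. The centers of $q_a^j$ converge, so these densities have a common Gaussian envelope, and $|\log(q_a^j/p_a')(y)|\le C(1+|y|)$. Dominated convergence gives $\mathrm{KL}(q_a^j,p_a')\to\mathrm{KL}(p_a,p_a')$, which proves (2). With this choice, the sequence built in Section 6 consists of translates of the arms of $P$. This proves the last assertion.

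(c) Fisher information and variance are lower semicontinuous. This follows from Fatou's lemma, applied to the Fourier expression for $\|(\sqrt f)'\|_2^2$ and to $\frac12\iint(y-y')^2f(y)f(y')\,dy\,dy'$. Thus $\sigma_a$ is upper semicontinuous, $\mathrm{sd}_a$ is lower semicontinuous, and $\sigma_a\le\mathrm{sd}_a$.

On a metric space, a continuous function can be inserted between a real upper semicontinuous function and a real lower semicontinuous function that dominates it (Hahn, 1917). Choose continuous $\lambda_a$ on $\mathcal P_0$ with $\sigma_a\le\lambda_a\le\mathrm{sd}_a$. Let $w$ be $\lambda_1/(\lambda_1+\lambda_2)$ clipped to $[c,1-c]$. Then $w$ is continuous, and
$$
V(P,w(P))\le(\lambda_1+\lambda_2)\Big(\frac{\sigma_1^2}{\lambda_1}+\frac{\sigma_2^2}{\lambda_2}\Big)\le(\lambda_1+\lambda_2)^2\le(\mathrm{sd}_1+\mathrm{sd}_2)^2.
$$
Equality throughout requires $\sigma_a=\mathrm{sd}_a$ for both arms, so that both are Gaussian. Apply Theorem 4.1. ∎

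### 7.3 Bahadur-Efficient Estimation

The OS estimator also applies to a single sample. Let $\theta$ be a Hellinger-continuous functional on any set of $\nu$-densities. Construct $F$ in $L^2(\nu)$, and let $\widehat\theta_T$ be its value at the root histogram of $T$ independent observations.

**Corollary 7.4.** *Suppose that the one-sample form of Assumption 1 holds for $\theta-\theta(P)$ at $P$, with variance $\sigma^2$. Then*
$$
\liminf_{\epsilon\to0}\liminf_{T\to\infty}-\frac1{T\epsilon^2}\log\mathbb P_P\big(|\widehat\theta_T-\theta(P)|\ge\epsilon\big)\ge\frac1{2\sigma^2}.
$$

*Proof.* By the argument for (11), the root histogram lies within $\epsilon/\sigma$ of $\sqrt p$, except with probability $e^{-T\epsilon^2/\sigma^2+o(T)}$. On that event, for small $\epsilon$ and large $T$, Lemmas 5.1 and 5.3 show that an error of at least $\epsilon$ forces
$$
\mathrm{KL}(\widehat p,\bar p)\ge\frac{(1-\eta)^2\epsilon^2}{2(1+\eta)^2\sigma^2}.
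$$
Apply the bound for types and let $\eta\to0$. ∎

The constant $1/(2\sigma^2)$ is the local bound of Bahadur (1960) for consistent estimators in regular models. In particular, one estimator of a center of symmetry reaches $I(f)/2$ for every $f\in\mathcal D$, without knowing $f$ or $\epsilon$.

### 7.4 The Role of the Assumptions

Assumption 3 can be removed if strategies must tolerate local misspecification. Allow small-gap sequences to consist of arbitrary pairs of densities $P'$, with gap $F(\sqrt{P'})$. The proof of the local bound in Theorem 4.1 is unchanged. The tilts (3) are now always allowed, and they satisfy (2) by (10). For this stronger criterion, Theorem 4.2 holds under Assumptions 1 and 2 alone.

Assumption 1(a) is stronger than pathwise differentiability. Assumption 2 prevents an arm from being starved. Without such a bound, Li and Wan (2026) show that every consistent strategy that tracks the optimal Gaussian allocation has exponent zero.

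Our results take $T\to\infty$ before $\Delta\to0$ and are not uniform over the model. We make no claim about finite budgets or about the cost of computing $F$.

## 8 Related Work

### 8.1 Asymptotic Optimality in Fixed-Budget BAI

Kato et al. (2022) and Kato (2023) study the small-gap regime with Neyman allocation and the AIPW estimator. Efficiency of adaptive designs at the central limit scale is studied by Hahn et al. (2011) and Armstrong (2022). Our two-stage sampling rule follows the form of Hahn et al. (2011). Wu and Zhou (2018) show the importance of a pilot of size proportional to $T$ for exponential error rates.

At fixed gaps, Degenne (2023) and Goldberger (2026) show that the best static exponent cannot be attained everywhere in various one-parameter models. Wang et al. (2024) prove that equal allocation cannot be dominated for two Bernoulli arms. Their argument examines allocations near a tie and is the closest precedent for Lemma 6.1. That lemma is a version of the change of measure of Lai and Robbins (1985) and Kaufmann et al. (2016).

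Divergences weighted by the allocation at an alternative also appear in Komiyama et al. (2022). Li and Wan (2026) use them to characterize when tracking forces a zero exponent. Theorem 4.2 instead determines the attainable leading constants as the gap vanishes, in models with infinite-dimensional nuisance parameters.

### 8.2 Semiparametric Efficiency and Large Deviations

Adaptation to an unknown symmetric density at the central limit scale is due to Stein (1956) and Stone (1975). Beran (1978) treats it through Hellinger distance and reflection. Gupta et al. (2023) prove finite-sample bounds in terms of smoothed Fisher information, assuming finite variance and a given confidence level and smoothing radius.

The closest result to Corollary 7.4 that we know is that of Shen (2001). He gives sufficient conditions for local Bahadur efficiency of sieve maximum likelihood estimators. Corollary 7.4 places no condition on the size of the model. Such generality is impossible at the central limit scale (Ritov and Bickel, 1990).

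Several ingredients have older sources:

- Extensions that preserve derivatives are studied by Aversa et al. (1985) and Koc and Kolář (2017), with the derivatives given as input.
- Choosing a linear correction by trading its norm against worst-case bias follows Donoho (1994) and Hirshberg and Wager (2021).
- Slowly refined partitions appear in Tusnády (1977).
- The perturbations in Section 7 use the known instability of moments (Bahadur and Savage, 1956) and of Fisher information (Donoho, 1988).

## 9 Conclusion

Under Assumptions 1–3, we characterized the small-gap error exponents of two-armed fixed-budget BAI in semiparametric models. An efficient recommendation rule always exists, and two stages of sampling suffice. The Neyman bound is attainable exactly when the Neyman ratio is Hellinger-continuous on the ties. Gaussian variances are harmless because they have this continuity, while the Fisher informations of two unknown noise distributions do not. Corresponding characterizations for more arms and for covariate-dependent sampling are not addressed here.
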